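# A short factorization proof of the sub-sample swapping theorem for Partitioned Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the theorem of Dubuisson, Gonzales and Nguyen stating that the particle set produced by *Swapping-Based Partitioned Sampling* represents the posterior density. First, we prove it for all their networks and all admissible permutations, with "represents" understood as in their own proof. The argument splits one product into two and needs neither *d*-separation nor a case analysis. Second, we examine whether the particle set also converges to the posterior. With continuous states and multinomial resampling, it does when each permutation depends only on the states defining its admissibility and on independent randomness. It can fail to do so when the permutations sort the sub-samples by weight.

*Keywords:* Particle Filter, Dynamic Bayesian Networks, Partitioned Sampling, Factorization, Consistency

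## 1. Introduction

Tracking an articulated object requires estimating a density over the states of many parts, and particle filters scale poorly with the number of these parts. Swapping-Based Partitioned Sampling (SBPS) [1] addresses this by processing the parts layer by layer and by letting particles exchange some of them. The main theorem of [1], its Proposition 2, asserts that the output represents the posterior whenever these exchanges are *admissible*. Its proof uses two *d*-separation analyses: one for the filter without swapping, and a longer one, by cases, for the swaps.

We propose to replace both by one observation: no arc leads from the swapped states to the other states, and every arc entering them comes from a state on which the exchanging particles agree. The product defining the posterior therefore splits into two factors, and the theorem follows in full generality.

The word "represents" requires some care. In [1], it is used through a calculus on densities, which we make explicit and under which we prove the theorem. One could also read it as convergence when the number of particles grows. We show that this stronger statement is false for arbitrary admissible permutations. We prove it for continuous states, multinomial resampling and permutations that do not inspect the swapped states or the weights, in a sense defined in Section 5.

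Section 2 fixes the two meanings of correctness, and Section 3 discusses earlier work. Section 4 describes the networks and the algorithm. Our results are stated in Section 5, and Section 6 concludes. The proofs are gathered in an appendix, Section 7.

## 2. Theoretical framework: what a particle set represents

A particle filter [5] approximates a density over $\mathbf{x}=(\mathbf{x}_v)_{v\in V}$ by $N$ weighted particles $\mathbf{x}^{(1)},\dots,\mathbf{x}^{(N)}$. For $S\subseteq V$, we write $\mathbf{x}_S=(\mathbf{x}_v)_{v\in S}$ and call the list $(\mathbf{x}_S^{(i)})_{i\le N}$ the *sub-sample on $S$*.

The proofs in [1] attach a density to the particle set and follow it through the algorithm. The next definition lists the rules they apply. The first three appear in the proof of their Proposition 1, and the fourth is the closing step of the proof of their Proposition 2.

**Definition 1 (Representation).** *The density $\pi$ represented by a particle set is initially the trivial density on no variables. It evolves as follows:*

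1. *drawing new coordinates from a conditional density $f$ replaces $\pi$ by $\pi f$;*
2. *multiplying the weights by $g$ replaces $\pi$ by $\pi g$, normalized;*
3. *resampling preserves $\pi$;*
4. *if $\pi(\mathbf{x})=\pi(\mathbf{x}_L|\mathbf{x}_A)\,\pi(\mathbf{x}_{V\setminus L})$ with $A\subseteq V\setminus L$, then an operation that merely reorders the sub-sample on $L\cup A$ and leaves that on $V\setminus L$ unchanged preserves $\pi$.*

This notion involves no limit. The usual asymptotic notion is the following.

**Definition 2 (Consistency).** *A particle set is consistent for $\pi$ if, for every bounded continuous function $\varphi$, the weighted average of $\varphi$ over the particles tends in probability to $\pi(\varphi)=\int\varphi\,\pi$ as $N\to\infty$.*

## 3. Dealing with recombined particles

The relevant literature falls into three classes.

The first concerns SBPS itself, which extends Partitioned Sampling [6] and was introduced in [2] and developed in [1]. The same swaps underlie Combinatorial Resampling [3, 4]. Our comparison of proofs is with [1] and [3]. The shortest earlier proof we know is that of [3], which disconnects the swapped states by deleting the arcs that leave their parent's trajectory. It is the closest to ours. However, it only covers networks whose time slices are directed trees, it relies on the soundness of *d*-separation, and it needs a separate *d*-separation argument for propagations and corrections.

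The second class concerns Markov properties. Restricting a Bayesian network to a set closed under parents, and reading independences from the resulting product, is a classical technique of Lauritzen, Dawid, Larsen and Leimer [7]. We borrow this idea, but use none of their theorems: here the two factors can be written down directly.

The third class concerns sampling schemes and their convergence. Independent blocks of particles are recombined in multiple target tracking [8], in divide-and-conquer sequential Monte Carlo [9] and in product-form estimators [10]. Our convergence proof follows the usual induction over the steps of a filter [11], with a truncation in the spirit of [12].

## 4. Dynamic Bayesian Networks and SBPS

### 4.1. The networks

The object has $P$ parts, linked by a directed acyclic graph $G$ on $\{1,\dots,P\}$. For instance, a torso and two arms give $2\leftarrow1\rightarrow3$. We denote by $\mathbf{an}(k)$ the set of ancestors of part $k$, which does not contain $k$. The model is that of [1, Definition 4].

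**Definition 3 (Object Tracking Dynamic Bayesian Network, OTDBN).** *Each node $v=(s,h)$, made of a time $s\ge1$ and a part $h$, carries a state $\mathbf{x}_v$ and an observation $\mathbf{y}_v$. Its parents $\mathbf{pa}(v)$ are the nodes $(s,r)$ such that $r\to h$ in $G$, together with $(s-1,h)$ if $s>1$. Up to any time horizon, the joint density is the product of the factors*

$$\psi_v=p(\mathbf{x}_v|\mathbf{x}_{\mathbf{pa}(v)})\,p(\mathbf{y}_v|\mathbf{x}_v).$$

Let $P_1$ be the set of parts without parents in $G$. For $j>1$, let $P_j$ be the set of remaining parts whose parents all lie in $P_1\cup\dots\cup P_{j-1}$. This yields layers $P_1,\dots,P_K$. For $j>1$, every part of $P_j$ has a parent in $P_{j-1}$, since otherwise it would belong to an earlier layer.

SBPS runs through the steps $(t,j)$ in lexicographic order. At a given step, let $D=\{t\}\times P_j$ be the set of new nodes, let $U$ be the set of nodes processed earlier, and let $V=U\cup D$. Every parent of a node of $V$ belongs to $U$. We set

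$$\pi_V=p(\mathbf{x}_V|\mathbf{y}_V),\qquad f=\prod_{v\in D}p(\mathbf{x}_v|\mathbf{x}_{\mathbf{pa}(v)}),\qquad g=\prod_{v\in D}p(\mathbf{y}_v|\mathbf{x}_v).$$

The observations are fixed, with $0<p(\mathbf{y}_V)<\infty$ at every step so that these posteriors are defined. When $j=K$, $\pi_V$ is the posterior $p(\mathbf{x}_{1:t}|\mathbf{y}_{1:t})$ of all the states up to time $t$.

### 4.2. The algorithm

**Definition 4 (Admissible swap).** *For $k\in P_j$, delete $\mathbf{an}(k)$ from $G$ and let $C$ be the connected component of $k$ in what remains, ignoring the directions of the arcs. Let*

$$L=\{(s,h)\in V: h\in C\},$$

$$A=\{(s,r): r\in\mathbf{an}(k)\text{ and }(s,r)\text{ is a parent of a node of }L\}.$$

*A permutation $\sigma$ of $\{1,\dots,N\}$ is admissible if $\mathbf{x}_A^{(\sigma(i))}=\mathbf{x}_A^{(i)}$ for all $i$. The corresponding swap replaces each $\mathbf{x}_L^{(i)}$ by $\mathbf{x}_L^{(\sigma(i))}$.*

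These are Definitions 5 and 6 of [1]. The set $C$ indexes their $\mathrm{Link}_t(\mathbf{x}_t^k)$, and $A$ is their set $A$. Their swapping set consists of the most recent node of each part in $L$. Since admissibility refers to past states, particles store trajectories, and the past of a part moves with its current state.

Step $(t,j)$ of SBPS consists of four operations:

1. *Propagation:* each particle independently draws $\mathbf{x}_D$ from $f$.
2. *Correction:* each particle is weighted by $g$.
3. *Swapping:* for each $k\in P_j$ in turn, a swap admissible for the current particle set is applied. Likelihood factors move with their states, so the weight of a particle remains proportional to its value of $g$.
4. *Resampling:* $N$ equally weighted particles are drawn from the weighted set.

If all the weights vanish, we resample uniformly.

## 5. Justifying SBPS by exploiting factorizations

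### 5.1. The swapping theorem

Consider the torso with two arms, and suppose that arm 2 is swapped. Then $L$ is the trajectory of this arm and $A$ is that of the torso. The factors $\psi_v$ of arm 2 involve only these two trajectories, and no other factor involves arm 2. The same holds for $L$ and $A$ in every OTDBN, which gives our main result.

**Proposition 1.** *In every OTDBN, at every step $(t,j)$ and for every $k\in P_j$,*

$$\pi_V\propto\pi_U\,f\,g,\tag{1}$$

$$\pi_V(\mathbf{x}_V)=\pi_V(\mathbf{x}_L|\mathbf{x}_A)\,\pi_V(\mathbf{x}_{V\setminus L}).\tag{2}$$

*Consequently, whatever admissible permutations are used, the particle set after each step represents $\pi_V$ in the sense of Definition 1. In particular, after step $(t,K)$, its current states represent the marginal $p(\mathbf{x}_t|\mathbf{y}_{1:t})$.*

This is Proposition 2 of [1]. Taking identity permutations also recovers Proposition 1 of [1].

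### 5.2. Convergence in practice

Rule 4 of Definition 1 looks at two sub-samples separately, whereas resampling also depends on how their elements are paired. Consistency therefore depends on how the permutations are chosen.

**Definition 5 (Blind permutation).** *An admissible permutation is blind if it is a measurable function of the sub-sample on $A$ and of fresh independent randomness.*

For instance, a permutation drawn uniformly among the admissible ones is blind.

**Proposition 2.** *Consider an OTDBN whose states lie in Euclidean spaces and have conditional densities with respect to Lebesgue measure. If resampling is multinomial and all the permutations are blind, then the particle set after each step is consistent for $\pi_V$.*

No bound on the likelihoods is required. The condition on the permutations, however, cannot simply be dropped. In [1, Section 5.3], the swapped parts are sorted by decreasing weight within each group of particles sharing the same parent state. We call this the *sorting rule*.

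**Proposition 3.** *There is an OTDBN with graph $2\leftarrow1\rightarrow3$, continuous states and bounded positive likelihoods for which, at $t=1$, the sorting rule is admissible but SBPS with multinomial resampling is not consistent for the posterior.*

Thus "represents" cannot be replaced by "is consistent for" in Proposition 1. This does not contradict the tracking accuracy reported in [1], which concerns point estimates of the object's position.

## 6. Conclusion

We have proved the swapping theorem of [1], in its original sense and generality, by splitting the product that defines the posterior. We have also separated this theorem from convergence. With continuous states and multinomial resampling, blind swaps converge, whereas sorted swaps need not.

The proof of Proposition 2 shows that, in this setting, blind swaps beyond the first layer do not even change the law of the particle set. A natural perspective is thus to design swaps that use the weights and still converge, possibly through the product-form constructions of [9, 10].

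## 7. Appendix: proofs

**Proof of Proposition 1.** The set $V$ contains the parents of its nodes. Integrating out all the other variables, children first, therefore gives

$$\pi_V\propto p(\mathbf{x}_V,\mathbf{y}_V)=\prod_{v\in V}\psi_v.\tag{3}$$

The same holds for $U$, and $\prod_{v\in D}\psi_v=fg$. This proves (1).

By the definition of $C$, any part outside $C$ that is adjacent to $C$ is an ancestor of $k$. Such a part cannot be a child of some $h\in C$, for $h$ would then be an ancestor of $k$ too. Arcs between time slices stay within one part. Hence every parent of a node of $L$ lies in $L\cup A$, and no node of $V\setminus L$ has a parent in $L$. So (3) reads

$$\pi_V\propto\underbrace{\prod_{v\in L}\psi_v}_{F(\mathbf{x}_L,\mathbf{x}_A)}\ \underbrace{\prod_{v\in V\setminus L}\psi_v}_{H(\mathbf{x}_{V\setminus L})}.$$

Thus $\pi_V(\mathbf{x}_L|\mathbf{x}_{V\setminus L})=F/\int F\,d\mathbf{x}_L$ depends on $\mathbf{x}_{V\setminus L}$ only through $\mathbf{x}_A$. This proves (2).

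We conclude by induction over the steps, starting from $U=\emptyset$. If the particle set represents $\pi_U$, then by (1) it represents $\pi_V$ after propagation and correction. An admissible swap leaves each $\mathbf{x}^{(i)}_{V\setminus L}$ in place and replaces $\mathbf{x}^{(i)}_{L\cup A}$ by $\mathbf{x}^{(\sigma(i))}_{L\cup A}$. By (2) and rule 4, it preserves $\pi_V$, and so does the resampling. □

**Proof of Proposition 2.** Let $G$ have $m$ connected components, and split the states accordingly into blocks $\mathbf{x}_{[1]},\dots,\mathbf{x}_{[m]}$. By their definitions and (3), $f$, $g$, $\pi_U$, $\pi_V$ and $\mu=\pi_Uf$ are all products over these blocks.

For a product law $\nu$, call *test function* any $\varphi=\prod_c\varphi_c(\mathbf{x}_{[c]})$ with measurable $\varphi_c\ge0$ and $\nu(\varphi_c)<\infty$. Write $\nu^N\Rightarrow\nu$ if $\nu^N(\varphi)\to\nu(\varphi)$ in probability for every test function. Let $\eta_V^N$ be the normalized weighted empirical measure just before the resampling of the current step. We prove by induction that $\eta_V^N\Rightarrow\pi_V$, the case of the empty set being trivial.

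Assume that $\eta_U^N\Rightarrow\pi_U$, and let $\mathcal F$ be the history of the algorithm up to the construction of $\eta_U^N$. Given $\mathcal F$, the resampled and propagated particles $\mathbf{z}^{(1)},\dots,\mathbf{z}^{(N)}$ are independent with common law $\mu^N=\eta_U^Nf$. Integrating a test function for $\mu$ against $f$ gives one for $\pi_U$, so $\mu^N\Rightarrow\mu$.

*Form of the swaps.* If $j=1$, then $A=\emptyset$ and each swap moves a whole block. The $i$th swapped particle is thus

$$\big(\mathbf{z}_{[1]}^{(\tau_1(i))},\dots,\mathbf{z}_{[m]}^{(\tau_m(i))}\big),\tag{4}$$

where, by blindness, the tuple of permutations $\tau=(\tau_1,\dots,\tau_m)$ is independent of $(\mathcal F,\mathbf{z})$.

If $j>1$, each $k\in P_j$ has a parent $h\in P_{j-1}$, and $(t,h)\in A$. The $N$ states drawn for $(t,h)$ at the previous step are almost surely distinct, and swaps only reorder them. So particles that agree on $A$ are copies made by the last resampling, and they agree on all of $U$. The swaps therefore change nothing on $U$. As $A\subseteq U$, all the permutations of the step are determined by the sub-sample on $U$ and by fresh randomness.

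Given these data, the new states $\mathbf{z}_v^{(i)}$, for $v\in D$ and $i\le N$, are independent. For each $v$, they are identically distributed among copies. Permuting them among copies thus leaves their joint law unchanged. Since convergence to a constant depends only on laws, we may again assume (4), with every $\tau_c$ the identity.

*Law of large numbers.* Let $\bar\mu^N$ be the unweighted empirical measure of the particles (4), and let $\varphi$ be a test function for $\mu$. For a given $i$, partition the blocks into classes $B$ according to the value of $\tau_c(i)$. Given $\mathcal F$ and $\tau$, the mean of $\varphi$ at the $i$th particle is

$$\prod_B\mu^N\Big(\prod_{c\in B}\varphi_c\Big).$$

There are finitely many partitions of the blocks. For each of them, this quantity tends in probability to $\mu(\varphi)$, because $\mu$ is a product. Hence

$$\mathbb E[\bar\mu^N(\varphi)\mid\mathcal F,\tau]\to\mu(\varphi)\quad\text{in probability.}\tag{5}$$

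Each particle (4) shares a source $\mathbf{z}^{(l)}$ with at most $m^2$ such particles, itself included. For bounded $\varphi$, the conditional variance of $\bar\mu^N(\varphi)$ is therefore at most $m^2\|\varphi\|_\infty^2/N$, and $\bar\mu^N(\varphi)\to\mu(\varphi)$ in probability.

For general $\varphi$, this applies to $\varphi^M=\prod_c\min(\varphi_c,M)$. By (5), applied to $\varphi$ and $\varphi^M$, and by the conditional Markov inequality,

$$\limsup_{N\to\infty}\ \mathbb P\big(\bar\mu^N(\varphi-\varphi^M)>\varepsilon\big)\le\mu(\varphi-\varphi^M)/\varepsilon$$

for every $\varepsilon>0$. The right-hand side tends to $0$ as $M\to\infty$, so $\bar\mu^N\Rightarrow\mu$.

*Weights and resampling.* We have $0<\mu(g)=p(\mathbf{y}_V)/p(\mathbf{y}_U)<\infty$. If $\varphi$ is a test function for $\pi_V$, then by (1) both $g$ and $g\varphi$ are test functions for $\mu$. The probability that all the weights vanish thus tends to $0$, and

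$$\eta_V^N(\varphi)=\frac{\bar\mu^N(g\varphi)}{\bar\mu^N(g)}\to\frac{\mu(g\varphi)}{\mu(g)}=\pi_V(\varphi)\quad\text{in probability.}$$

This completes the induction. Indicators of boxes are test functions, so the convergence extends to bounded continuous $\varphi$ by uniform approximation with step functions on a large box. Finally, multinomial resampling adds a centered error of variance at most $\|\varphi\|_\infty^2/N$. □

**Proof of Proposition 3.** Let all the conditional densities of the states be uniform on $[0,1]$, and call $a$ and $b$ the states of the two arms. Let the likelihood of the torso be constant. Let an arm in state $u$ emit a binary observation equal to $1$ with probability $(1+u)/3$, and suppose that both arms emit $1$. The posterior $\pi$ is then proportional to $g\propto(1+a)(1+b)$.

Step $(1,1)$ resamples $N$ distinct torsos uniformly, which creates groups of copies. The expected number of groups of size exactly two is

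$$N\binom N2\frac1{N^2}\Big(1-\frac1N\Big)^{N-2}\sim\frac N{2e}.$$

At step $(1,2)$, the sorting rule arranges both the $a$'s and the $b$'s in decreasing order within each group. This is admissible, since $A$ consists of the torso alone.

Let $S_N=\frac1N\sum_ia^{(i)}b^{(i)}$ after sorting. Without sorting, its mean would be $1/4$. By the rearrangement inequality, sorting decreases the sum in no group. In a group of size two, it raises the mean of the sum from $1/2$ to $(2/3)^2+(1/3)^2=5/9$, a gain of $1/18$. Therefore

$$\liminf_{N\to\infty}\mathbb E[S_N]\ge\frac14+\frac1{36e}.\tag{6}$$

Suppose that the output were consistent. The weighted empirical measure $\eta^N$ preceding the last resampling would then be consistent too, since resampling adds a centered error of variance $O(1/N)$. The functions $ab/g$ and $1/g$ are bounded and continuous on $[0,1]^3$, so

$$S_N=\frac{\eta^N(ab/g)}{\eta^N(1/g)}\to\frac{\pi(ab/g)}{\pi(1/g)}=\frac14$$

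in probability. As $0\le S_N\le1$, the convergence also holds in mean, which contradicts (6). □
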